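# Adaptive Estimators in Closed Loop without External Excitation: Error Distribution and Escape Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fully observed linear plant with white Gaussian noise of covariance $\sigma^2I$, under smooth certainty-equivalence state feedback with no dither or reference. The estimator is normalized LMS with a small constant gain $\mu$, projected onto a compact convex set of models which the design stabilizes. Unless an explicit matrix vanishes, the estimate leaves a small ball about the true parameter in mean time of order $\mu^{-2}$, and its steady-state error does not tend to zero with $\mu$. We then change one term of the update, replacing the applied input by a trapezoidal average. Under a Lie bracket condition on the design, the steady-state error becomes asymptotically Gaussian with covariance $(\mu\sigma^2/2)I$, including the directions which no fixed feedback excites. The mean time to reach an error $M$ becomes at least $\exp\{(M^2-o(1))/\mu\sigma^2\}$, and this exponent is exact for small $M$. For linear-quadratic design, the bracket condition holds at every controllable single-input model of order at least two with nonsingular state matrix.

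**Keywords.** Stochastic adaptive control, LMS, escape times, closed-loop identifiability, parameter drift.

## INTRODUCTION

A controller which is to follow changes in its plant must keep a nonzero adaptation gain $\mu$, so its estimate never stops responding to noise. Bitmead, Anderson and Guo [1] asked how long such a controller runs before the estimate leaves an acceptable region. In their image, is it a glass of water, whose spontaneous emptying can be ignored, or a dam, whose overflow must be planned for? For LMS with exciting regressors independent of the noise, they showed that the error covariance is close to $(\mu\sigma^2/2)I$, whatever the regressor covariance. They also bounded escape times, and conjectured that the nonlinear closed loop would behave in a qualitatively similar way.

The difficult case is regulation. Under a fixed feedback $u=Kx$, the data reveal $A+BK$ and nothing more. The averaged estimator therefore has a whole manifold of equilibria through the true parameter [2,3], and lack of excitation is a recognized cause of drift and bursting [4]. The usual remedies bias the estimate towards low cost [5] or inject a probing signal. With probing, limit laws are known for least squares [6]. Without it, finite-gain stability of projected LMS with linear-quadratic (LQ) control has been proved for bounded disturbances and small parameter sets, but with no guarantee that the estimate is accurate [7]. The large deviation exit estimates of [8,9] assume an asymptotically stable equilibrium, which is missing here.

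We show that two algorithms with the same averaged equation give opposite answers to the question in [1]. For a fully observed plant in isotropic Gaussian noise, ordinary LMS is typically a dam: it walks away from the true parameter at a speed of order $\mu^2$. A trapezoidal version, whose steps differ by terms of order $\mu^2$, is a glass of water whenever the design satisfies a bracket condition. It approaches the true parameter from any admissible initial estimate, obeys the covariance law of [1] as $\mu\to0$, and has an exponentially long escape time.

The heuristic reason is as follows. The covariance in [1] is isotropic because the same matrix governs damping and noise. Feedback makes this matrix depend on the estimate. An Euler step then upsets the balance between the two, while a trapezoidal step preserves it. The bracket condition lets the estimator's own fluctuations spread into the missing directions.

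Several tools are borrowed. Outward drift of the gradient estimate in minimum variance regulation was found in [10]. Noise-induced motion along a manifold of equilibria, and its analysis through a limit map, appear in [11,12]. The link between the trapezoidal (Heun) rule and Stratonovich calculus is classical [13], as are Poisson equation correctors [14] and bracket conditions [15]. The main new device is an exponential Lyapunov function built from an auxiliary Riccati equation (Lemmas A.2 and A.3).

Section 1 describes the loop and its steady state. Section 2 treats escape times. Proofs are in the Appendix.

## 1. STEADY-STATE PROPERTIES OF LMS IN CLOSED LOOP

The plant and controller are
$$x_{k+1}=\theta_*\phi_k+w_{k+1},\qquad \phi_k=[x_k',u_k']',\qquad u_k=K(\theta_k)x_k. \tag{1.1}$$
Here $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $\theta_*=[A_*,B_*]$, and the $w_k$ are i.i.d. $N(0,\sigma^2I)$ with $\sigma>0$. The estimate is $\theta_k$, and $\tilde\theta=\theta-\theta_*=[\tilde A,\tilde B]$. Matrices carry the Frobenius norm and inner product.

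**Assumption 1:** $\Theta$ is compact and convex, with $\theta_*$ in its interior. The design $K$ is smooth with compact support, and $A+BK(\theta)$ is stable for every $\theta=[A,B]\in\Theta$.

A design given only near $\Theta$ is extended by a cutoff. We do not require every $K(\theta)$ to stabilize the true plant.

### The two estimators

Put $\beta^2=1+\sup|K|^2$ and fix $\nu\ge\beta^2+\beta\,\mathrm{Lip}(K)\,\mathrm{diam}\,\Theta$. Define
$$\varepsilon_{k+1}=x_{k+1}-\theta_k\phi_k,\qquad q_k=\frac1{1+\nu\mu|x_k|^2},\qquad \bar\theta_{k+1}=\theta_k+\mu q_k\varepsilon_{k+1}\phi_k'. \tag{1.2}$$
With $\Pi$ the projection onto $\Theta$, the *ordinary* algorithm is $\theta_{k+1}=\Pi(\bar\theta_{k+1})$. The *trapezoidal* algorithm is
$$\theta_{k+1}=\Pi\big(\theta_k+\mu q_k\varepsilon_{k+1}[x_k',\bar u_k']\big),\qquad \bar u_k=\tfrac12\big(u_k+K(\bar\theta_{k+1})x_k\big). \tag{1.3}$$
The signal $\bar u_k$ is never applied to the plant, and $\sigma$ need not be known.

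In either case $(x_k,\theta_k)$ is a Feller chain with at least one invariant law, by Lemma A.1. A *steady state* means any such law.

### The bracket condition

Let
$$L(\theta)=[I,K(\theta)']',\qquad z(\theta)=\tilde\theta L(\theta),\qquad \mathcal M=\{\theta:z(\theta)=0\}.$$
The designed loop matrix is $\hat F=A+BK(\theta)$ and the actual one is $F=\hat F-z$. Since $\varepsilon_{k+1}=w_{k+1}-z(\theta_k)x_k$, every model in $\mathcal M$ predicts as well as the true one.

Before projection, an ordinary step follows one of the vector fields
$$X_\Delta(\theta)=\Delta L(\theta)',\qquad \Delta\in\mathbb R^{n\times n}.$$
Write $K_\Delta$ for the derivative of $K$ along $X_\Delta$. The *bracket condition* holds at $\theta$ if, for every nonzero $n\times m$ matrix $W$, the operator $\Delta\mapsto WK_\Delta(\theta)$ is not self-adjoint. Equivalently, the fields $X_\Delta$ and their first Lie brackets span the parameter space at $\theta$.

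**Assumption 2:** The bracket condition holds throughout $\Theta$.

The ordinary algorithm is governed instead by the $n\times m$ matrix
$$h=\tfrac12\,\mathbb E\big[\Delta K_\Delta(\theta_*)'\big],\qquad \Delta=wx', \tag{1.4}$$
where $x$ has the stationary law of the correctly tuned loop and $w$ is an independent noise vector.

**Lemma 1.1:** Let $K$ be the LQ gain for positive definite weights.

(a) If $m=1$ and $n\ge2$, the bracket condition holds at every controllable $[A,B]$ with $\det A\ne0$.

(b) If $m<n$, it holds at all stabilizable pairs outside a relatively closed null set.

(c) For all $n$ and $m$, $h\ne0$ for almost every stabilizable $\theta_*$.

### Distribution of the error

**Theorem 1.2:** Under Assumptions 1 and 2, any steady states of the trapezoidal algorithm satisfy, as $\mu\to0$,
$$\mu^{-1/2}\operatorname{vec}\tilde\theta\ \Rightarrow\ N\big(0,\tfrac{\sigma^2}2I\big),\qquad \mathbb E\big[\operatorname{vec}\tilde\theta\,(\operatorname{vec}\tilde\theta)'\big]=\tfrac{\mu\sigma^2}2I+o(\mu).$$

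**Remark:** This is the covariance of [1, Theorem 1.2], in all $n(n+m)$ directions, although the regressor covariance tends to a matrix of rank $n$. The limit depends on neither the plant nor the design.

## 2. ESCAPE TIMES FOR LMS IN CLOSED LOOP

Fix $x_0$ and, as in [1], let $\tau_M=\inf\{k:|\tilde\theta_k|>M\}$.

### 2.1 Behaviour of the ordinary algorithm

**Theorem 2.1:** Let Assumption 1 hold and let $h\ne0$. Put $K_*=K(\theta_*)$ and $v=|h(I+K_*K_*')^{-1/2}|$. There are $M_0,C>0$ such that the ordinary algorithm, started at $\theta_0=\theta_*$, satisfies
$$\limsup_{\mu\to0}\big|\mu^2v\,\mathbb E\tau_M-M\big|\le CM^2,\qquad 0<M\le M_0. \tag{2.1}$$
Moreover, any steady states of this algorithm satisfy $\liminf_{\mu\to0}\mathbb E|\tilde\theta|^2>0$.

**Remark:** Lowering the gain postpones the loss of tuning but does not remove it.

### 2.2 Behaviour of the trapezoidal algorithm

**Theorem 2.2:** Let Assumptions 1 and 2 hold and let $\delta>0$. There is $C$ such that, for all small $\mu$, all $\theta_0\in\Theta$ and all $M>0$, the trapezoidal algorithm satisfies
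$$\mathbb P(|\tilde\theta_k|>M)\le\exp\Big(-\frac{M^2-\delta}{\mu\sigma^2}\Big),\qquad k\ge C\mu^{-2}. \tag{2.2}$$
If $\theta_0=\theta_*$, the bound holds for all $k\ge0$.

**Theorem 2.3:** With the same hypotheses and $\theta_0=\theta_*$, for every $M>0$,
$$\liminf_{\mu\to0}\mu\sigma^2\log\mathbb E\tau_M\ge M^2. \tag{2.3}$$
There is $M_0>0$ such that
$$\lim_{\mu\to0}\mu\sigma^2\log\mathbb E\tau_M=M^2,\qquad 0<M\le M_0. \tag{2.4}$$

**Remark:** This is a design rule of the kind requested in [1]. Suppose every model within distance $M$ of the plant yields a stabilizing controller. Then, starting from $\theta_*$, the mean time until a destabilizing one is used is at least $\exp\{(M^2-o(1))/\mu\sigma^2\}$.

## 3. CONCLUSIONS

External excitation is not necessary for an adaptive regulator to be accurate and exponentially long lived. For LQ control of almost every plant with $m<n$, and a small enough $\Theta$, both (2.1) and (2.4) apply. A second-order term in the update then separates an escape time of order $\mu^{-2}$ from one of logarithmic order $M^2/\mu\sigma^2$.

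The results are asymptotic in $\mu$, and assume state measurement and isotropic Gaussian noise. The bracket condition always fails when $n=1$. Equality in (2.3) is proved only for small $M$. Theorem 2.1 establishes loss of tuning, not loss of stability.

## APPENDIX

Throughout, $\mu$ is small, and $c,C$ are positive constants independent of $\mu$. We drop the index $k$, mark next values by $+$, and write $\mathbb E_k$ for conditional expectation. The new estimate before projection is $\theta^\circ$. Put
$$e=zx,\quad \Delta=\mu q\,\varepsilon x',\quad V=\tfrac12|\tilde\theta|^2,\quad r=1+|x|,\quad \ell=\log(1/\mu).$$
For operators on $\mathbb R^{n\times n}$, the symbols $*$, $\operatorname{sym}$ and $\operatorname{Tr}$ denote adjoint, self-adjoint part and trace.

For a function $f(\theta)$, let $Df=(\nabla f)L$, so that $X_\Delta f=\langle Df,\Delta\rangle$. Let $D^2f$ be the operator $\Delta\mapsto X_\Delta(Df)$. The trapezoidal step is $\Delta L'+\frac12[0,\Delta K_\Delta']+O(|\Delta|^3)$. Hence
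$$f(\theta^\circ)=f(\theta)+\langle Df,\Delta\rangle+\tfrac12\langle\Delta,D^2f\,\Delta\rangle+O(|\Delta|^3). \tag{A1}$$
For the ordinary algorithm there is an additional term $-\frac12\langle\nabla f,[0,\Delta K_\Delta']\rangle$.

For $y=[y_A,y_B]$, let $\Omega(y)$ be the operator $\Delta\mapsto y_BK_\Delta$ minus its adjoint. Symmetry of the Hessian gives
$$D^2f-(D^2f)^*=\Omega(\nabla f). \tag{A2}$$
Assumption 2 says that $|\Omega(y)|\ge c|y_B|$ on $\Theta$. We have $DV=z$, and $J=D^2V$ satisfies $J\Delta=\Delta L'L+\tilde BK_\Delta$ and $J-J^*=\Omega(\tilde\theta)$.

For stable $F$ and symmetric $S$, put $R=\sigma^2\sum_{j\ge0}F^jF'^j$ and $H=\sum_{j\ge0}F'^jSF^j$. Then
$$x'Sx+\mathbb E\,(Fx+w)'H(Fx+w)-x'Hx=\operatorname{tr}(SR). \tag{A3}$$
We call $H$ the *corrector* of $S$, and write $\mathcal R\Delta=\Delta R$. When $\hat F$ replaces $F$ we write $\hat R$ and $\hat{\mathcal R}$.

### Global estimates

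Fix $\alpha\in(0,1)$ and put $a=2\alpha/\sigma^2$. Let $P(\theta)$ solve $\hat F'P\hat F-P=-2I$.

**Lemma A.1:** For either algorithm,
$$V(\theta^+)\le V(\theta^\circ)\le V(\theta)+\mu|w|^2/4, \tag{A4}$$
$$\mathbb E_k\exp\{a(V(\theta^\circ)-V(\theta))/\mu\}\le\exp(C\mu|x|^2-cq|e|^2). \tag{A5}$$
For a small enough constant $c_1>0$, the function $Z_1=e^{aV/\mu}(1+\mu x'Px)^{c_1/\mu}$ satisfies
$$Z_1^+\le Z_1\exp\Big(\frac{(1+\alpha)|w|^2}{4\sigma^2}-cq|x|^2\Big),\qquad \mathbb E_kZ_1^+\le Ce^{-cq|x|^2}Z_1. \tag{A6}$$
In particular an invariant law exists.

*Proof:* The choice of $\nu$ gives $V(\theta^\circ)-V(\theta)\le\langle z,\Delta\rangle+\frac\nu2|\Delta|^2$. Since $\nu\mu q|x|^2=1-q$ and $w=e+\varepsilon$,
$$\frac{V(\theta^\circ)-V(\theta)}\mu\le qe'\varepsilon+\tfrac12q(1-q)|\varepsilon|^2=qw'\varepsilon-\tfrac12q(1+q)|\varepsilon|^2.$$
For $s\ge1$ the right side is at most $\frac s4|w|^2-\frac12(1-s^{-1})q|\varepsilon|^2$. Taking $s=1$ gives (A4).

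Put $d_0=1-2\alpha q(1-q)\in[\frac12,1]$. Gaussian integration bounds the left side of (A5) by
$$d_0^{-n/2}\exp\big\{-\alpha q(1+q-2\alpha q)|e|^2/(\sigma^2d_0)\big\}.$$
As $1+q-2\alpha q\ge1-\alpha$, this proves (A5).

Next, $x^+=\hat Fx+\varepsilon$, $|P^+-P|\le C\min(1,|\Delta|)$ and $|\Delta||x|\le|\varepsilon|/\nu$. Therefore $x^{+\prime}P^+x^+-x'Px\le-|x|^2+C|\varepsilon|^2$. The increment of $\mu^{-1}\log(1+\mu x'Px)$ is thus at most $q(-c|x|^2+C|\varepsilon|^2)$. Taking $s=(1+\alpha)/2\alpha$ and $c_1$ small gives (A6). This is a drift condition outside a compact set, so the Feller chain has an invariant law. □

**Lemma A.2:** Given $c_0,C_0>0$, there is a smooth map $T\mapsto Y(T)$, from operators to positive definite operators, such that $G=I-T^*Y$ has the following properties. If $|T|\le C_0$, then $\operatorname{sym}G-\alpha G^*G\ge cI$. If also $|T-T^*|\ge c_0$, then $\operatorname{Tr}(GT)\le-c$.

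*Proof:* For $\kappa\in(0,1]$, the standard algebraic Riccati equation
$$(\alpha-\tfrac12)(T^*Y+YT)-Y(\alpha TT^*+\kappa I)Y+(1-\alpha)I=0$$
has a unique positive definite solution, which is smooth in $T$. The equation can be rewritten as
$$\operatorname{sym}G-\alpha G^*G=\kappa Y^2.$$
The left side is at most $I/4\alpha$, so $\kappa\operatorname{Tr}Y\le C\sqrt\kappa$. Testing the Riccati equation on an eigenvector of $Y$ gives $Y\ge cI$, uniformly in $\kappa$.

Since $T=Y^{-1}(I-G^*)$,
$$\operatorname{Tr}(GT)=\operatorname{Tr}\big(Y^{-1}(\operatorname{sym}G-G^*G)\big)=\kappa\operatorname{Tr}Y-(1-\alpha)\operatorname{Tr}(GY^{-1}G^*).$$
Also $T-T^*=GY^{-1}-Y^{-1}G^*$, so the last trace is at least $c|T-T^*|^2$. Fix $\kappa$ small. □

**Lemma A.3:** Let Assumptions 1 and 2 hold and let $\rho>0$. For the trapezoidal algorithm there is a function $Z(x,\theta)$ with
$$c(e^{aV/\mu}+\mu^2Z_1)\le Z\le CZ_1,\qquad \mathbb E_kZ^+\le(1-c\mu)Z+e^{\rho^2/\mu\sigma^2}. \tag{A7}$$

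*Proof:* **Step 1: modifying $V$ near $\mathcal M$.** Let $T=\hat{\mathcal R}^{1/2}J\hat{\mathcal R}^{1/2}$. If $|\tilde\theta|\ge\rho$ and $|z|\le\rho/2$, then $|\tilde B|\ge\rho/2\beta$. Assumption 2 then gives $|T-T^*|\ge c_0$. Take $Y$ and $G$ from Lemma A.2 and put $Q=\hat{\mathcal R}^{1/2}Y\hat{\mathcal R}^{1/2}$.

Choose a smooth $\chi_0$ which is the identity on $[0,1]$, is constant on $[2,\infty)$, and has $0\le\chi_0'\le1$. For a large constant $\Lambda_1$, set
$$\chi(s)=\Lambda_1\chi_0(s/\Lambda_1),\qquad \zeta=z/\sqrt\mu,\qquad U=V-\mu\,\chi\big(\tfrac12\langle\zeta,Q\zeta\rangle\big).$$
Then $U-V=O(\mu)$, its gradient is $O(\mu^{1/2})$, and its derivatives up to order three are $O(\mu^{-1/2})$.

If the projection acts, $V$ increases along the segment from $\theta^+$ to $\theta^\circ$ at rate at least $\operatorname{dist}(\theta_*,\partial\Theta)$. Hence $U(\theta^+)\le U(\theta^\circ)$ whenever $\theta^\circ$ is close to $\Theta$.

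In Steps 2 and 3, assume $|x|\le\ell$ and $|\tilde\theta|\ge\rho$. Put
$$\xi=\exp\{a(U(\theta^\circ)-U(\theta))/\mu\}\,1_{\{|w|\le\ell\}}.$$

**Step 2: one-step expansion.** We construct a bounded Lipschitz symmetric matrix $S(\theta,\zeta)$, not depending on $\mu$, such that at these states
$$\mathbb E_k\xi\le1+\mu x'Sx+o(\mu)\ \text{ if }|e|\le\mu^{1/4},\qquad \operatorname{tr}(S\hat R)\le-c. \tag{A8}$$

For bounded $\zeta$ we have $DU=\sqrt\mu\,\omega+O(\mu)$ and $D^2U=\Xi+O(\sqrt\mu)$, where
$$\omega=\zeta-\chi'J^*Q\zeta,\qquad \Xi=J-\chi'J^*QJ-\chi''(J^*Q\zeta)\otimes(J^*Q\zeta).$$
Apply (A1) and expand the exponential. This gives $\mathbb E_k\xi=1+\mu x'S_1x+O(\mu^{3/2}\ell^6)$, with
$$x'S_1x=a\Big\{-(\zeta x)'\omega x+\alpha|\omega x|^2+\tfrac12\mathbb E_k\langle wx',\Xi(wx')\rangle\Big\}.$$
Write $\hat\zeta=\hat{\mathcal R}^{1/2}\zeta$ and $G_\chi=(1-\chi')I+\chi'G$. Then
$$\operatorname{tr}(S_1\hat R)=-a\big\langle\hat\zeta,(\operatorname{sym}G_\chi-\alpha G_\chi^*G_\chi)\hat\zeta\big\rangle+\alpha\big\{\operatorname{Tr}(G_\chi T)-\chi''|T^*Y\hat\zeta|^2\big\}.$$
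The map $G\mapsto\operatorname{sym}G-\alpha G^*G$ is concave, so the first term is at most $-c|\zeta|^2$. The second term is bounded. Both constants are independent of $\Lambda_1$.

Where $\frac12\langle\zeta,Q\zeta\rangle\le\Lambda_1$, the second term equals $\alpha\operatorname{Tr}(GT)\le-c$. Elsewhere the first term dominates, once $\Lambda_1$ is large. Thus $\operatorname{tr}(S_1\hat R)\le-c$.

Now let $|\zeta|\ge\Lambda_2$, a still larger constant. On $\{|w|\le\ell\}$, $\zeta$ moves by $O(\sqrt\mu\,\ell^2)$, so $\chi$ does not change and (A5) applies. If $|e|\le\mu^{1/4}$, it gives the first part of (A8) with
$$S_2=CI-c\Lambda_2^2\,\zeta'\zeta/|\zeta|^2.$$
For large $\Lambda_2$ we have $\operatorname{tr}(S_2\hat R)\le-1$. Let $S$ be a smooth convex combination which equals $S_1$ for $|\zeta|\le\Lambda_2$ and $S_2$ for $|\zeta|\ge2\Lambda_2$. This proves (A8).

**Step 3: averaging over the state.** Let $H(\theta,\zeta)$ be the corrector of $S$ for $\hat F$, and put
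$$Z_2=e^{aU/\mu}(1+\mu x'Hx).$$
By (A4), the event $|w|>\ell$ contributes $O(e^{-c\ell^2})e^{aU/\mu}$ to $\mathbb E_kZ_2^+$. On its complement, $Z_2^+\le e^{aU/\mu}\xi\,(1+\mu x^{+\prime}H^+x^+)$.

Suppose $|e|\le\mu^{1/4}$. On $\{|w|\le\ell\}$, each of $\xi-1$, $H^+-H$ and $x^+-\hat Fx-w$ is $O(\mu^{1/4}\ell^2)$. By (A3) and (A8),
$$\mathbb E_kZ_2^+\le e^{aU/\mu}\big\{1+\mu x'Hx+\mu\operatorname{tr}(S\hat R)+o(\mu)\big\}\le(1-c\mu)Z_2.$$
Suppose instead $|e|>\mu^{1/4}$. Then $|\zeta|\ge\Lambda_2$, and (A5) gives $\mathbb E_k\xi\le1-c\sqrt\mu$. The corrector terms are $O(\mu\ell^2)$, so the same conclusion holds.

**Step 4: all states.** Set $Z=Z_2+\mu^2Z_1$. For $|x|\le\ell$, $Z_2$ is comparable with $e^{aV/\mu}$. For $|x|>\ell$, both $|Z_2|$ and $e^{aV/\mu}$ are at most $e^{-c\ell^2}Z_1$. This gives the first part of (A7). For the second part there are three cases.

- If $|x|>\ell$, then (A6) gives $\mathbb E_kZ^+\le Ce^{-c\ell^2}Z_1\le Z/2$.
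- If $|x|\le\ell$ and $|\tilde\theta|<\rho$, then $\mathbb E_kZ^+\le CZ_1\le e^{\rho^2/\mu\sigma^2}$.
- Otherwise, combine Step 3 with $\mathbb E_kZ_1^+\le\frac12Z_1+Ce^{aV/\mu}$, which follows from (A6). □

**Proof of Theorem 2.2:** Iterating (A7),
$$\mathbb Ee^{aV(\theta_k)/\mu}\le C(1-c\mu)^ke^{aV(\theta_0)/\mu}+C\mu^{-1}e^{\rho^2/\mu\sigma^2}.$$
The first term is bounded if $k\ge C\mu^{-2}$ or $\theta_0=\theta_*$. We may assume $M\le\operatorname{diam}\Theta$. Choose $\alpha,\rho$ with $(1-\alpha)(\operatorname{diam}\Theta)^2+\rho^2<\delta$, and apply Markov's inequality. □

### Local estimates

Let $\mathcal B$ be a small closed ball about $\theta_*$, interior to $\Theta$. Choose it so that, on $\mathcal B$, $\langle\Delta,J\Delta\rangle\ge\frac12|\Delta|^2$ and the matrices $F+sz$, $0\le s\le2$, are uniform strict contractions in one norm. Take $M_0$ less than its radius, and write $\tau=\tau_M$ for $M\le M_0$.

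We shall use repeated trials. Let $N\ge\ell$, and suppose that $\mathbb P(\tau\le N)\ge p_0$ from every state with $|\tilde\theta|\le M$ and $|x|\le\ell$. Then, from any state $(x,\theta)$,
$$\mathbb E\tau\le C(N/p_0+|x|). \tag{A9}$$
Indeed, by contraction, the mean wait until exit or until $|x|\le\ell$ is at most $C|x|$. A trial of $N$ steps together with the wait which follows it has mean length at most $N+C\ell$.

**Proof of Theorem 2.3:** Theorem 2.2 and a union bound over $k$ give (2.3).

For the upper bound, start with $|\tilde\theta_0|\le M$ and $|x_0|\le\ell$. Put $N=\lceil\mu^{-3}\rceil$ and $\bar\tau=\min(\tau,N)$. Under a new law $\mathbb Q$, let $w_{k+1}=2q_ke_k1_{\{k<\bar\tau\}}+\bar w_{k+1}$, where the $\bar w_k$ are i.i.d. $N(0,\sigma^2I)$. With $\mathbb Q$-probability tending to one, uniformly in the initial state,
$$\max_{k\le N}|\bar w_k|\le\ell,\qquad \sum_{k<N}|x_k|^2|\varepsilon_{k+1}|^2\ge cN,\qquad \sum_{k<\bar\tau}\mu q_k\big(e_k'\bar w_{k+1}+\tfrac14|e_k|^2\big)\ge-1.$$
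The second holds because $x_{k+1}$ and $\varepsilon_{k+1}$ are each conditionally Gaussian with covariance $\sigma^2I$. The third is the exponential martingale inequality.

On this event, up to time $\bar\tau$, we have $|x|\le C\ell$ and $|\Delta|+1-q\le C\mu\ell^2$, and the projection is inactive. By (A1), and since $\varepsilon=(2q-1)e+\bar w$,
$$\tfrac12M^2+C\mu\ell^2\ge\sum_{k<\bar\tau}\big(\mu qe'\varepsilon+\tfrac18|\Delta|^2\big)\ge-1+\sum_{k<\bar\tau}\big(\tfrac14\mu q|e|^2+\tfrac18|\Delta|^2\big).$$
As $\mu^2N\to\infty$, this forces $\tau<N$. It also bounds $\sum\mu q|e|^2$. Hence, on the same event,
$$\log\frac{d\mathbb Q}{d\mathbb P}=\frac2{\sigma^2}\sum_{k<\tau}q\big(e'\varepsilon+(1-q)|e|^2\big)\le\frac{M^2}{\mu\sigma^2}+C\ell^2.$$
So (A9) applies with $p_0=\frac12\exp(-M^2/\mu\sigma^2-C\ell^2)$, which proves (2.4). □

The tangent space of $\mathcal M$ at $\theta_*$ is $\mathcal V=\{y:yL(\theta_*)=0\}$. Write $y^{\mathcal V}$ for orthogonal projection onto it. Since $\mathcal V=\{[-WK_*,W]\}$, the vector $b=-[0,h]^{\mathcal V}$ has length $v$.

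**Lemma A.4:** If $\mathcal B$ is small, there is a $C^5$ map $p$, from a neighbourhood of $\mathcal B$ to $\mathcal V$, with $p=\tilde\theta^{\mathcal V}+O(|\tilde\theta|^2)$ and the following properties. For $y\in\mathcal V$ and $f_y=\langle y,p\rangle$,
$$\langle Df_y,\mathcal Rz\rangle=0,\qquad Df_y=\Psi_yz,$$
where $\Psi_y(\theta)$ is a $C^3$ operator, linear in $y$. On $\mathcal M$,
$$\operatorname{Tr}(\mathcal RD^2f_y)=-\langle y,\mathcal Cp\rangle+O(|y||p|^2),\qquad \langle y,\mathcal Cy_1\rangle:=\operatorname{Tr}(\Psi_y^*\mathcal R\Psi_{y_1}J)\big|_{\theta_*}. \tag{A10}$$
The operator $\mathcal C$ is self-adjoint, and it is positive definite under Assumption 2.

*Proof:* We use the following result [16]. Suppose a smooth vector field has a manifold of equilibria, and that at one of its points all transverse eigenvalues have negative real part. Then, for each finite $j$, the map sending an initial condition to the limit of its trajectory is defined and $C^j$ near that point.

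The averaged equation $\dot\theta=-zRL'$ has equilibria $\mathcal M$. Its linearization at $\theta_*$ is $y\mapsto-yLRL'$, which is negative definite on $\mathcal V^\perp$. Let $\pi$ be its limit map, and put $p=(\pi-\theta_*)^{\mathcal V}$.

Since $p$ is constant on trajectories, $\langle Df_y,\mathcal Rz\rangle=0$. Differentiating along $X_\Delta$ at a point of $\mathcal M$ gives $\langle Df_y,\mathcal RJ\Delta\rangle=0$, so $Df_y=0$ there. As $z$ is a submersion, $Df_y=\Psi_yz$. Also $\pi$ fixes $\mathcal M$, so $\nabla f_y(\theta_*)=y$.

On $\mathcal M$ we have $D^2f_y=\Psi_yJ$, and $\mathcal R\Psi_y$ is skew because $\langle\Psi_yz,\mathcal Rz\rangle\equiv0$. Therefore
$$\operatorname{Tr}(\mathcal RD^2f_y)=\tfrac12\operatorname{Tr}\big(\mathcal R\Psi_y(J-J^*)\big)=\tfrac12\operatorname{Tr}\big(\mathcal R\Psi_y\Omega(\tilde\theta)\big).$$
At $\theta_*$, $J$ is self-adjoint and positive definite, and (A2) gives $\Omega(y_1)=\Psi_{y_1}J-J\Psi_{y_1}^*$ for $y_1\in\mathcal V$. Substituting $\tilde\theta=p+O(|p|^2)$ and using skewness again proves (A10).

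Finally, $\langle y,\mathcal Cy\rangle=0$ implies $\Psi_y=0$ at $\theta_*$, hence $\Omega(y)=0$. Assumption 2 gives $y_B=0$, so $y=0$. □

Let $g=\langle z,z(L_*'L_*)^{-1}\rangle^2$, where $L_*=L(\theta_*)$. This is comparable with $|z|^4$.

**Lemma A.5:** For either algorithm there are functions $\hat g$ and $\hat p$ of $(x,\theta)$, of at most quadratic growth in $x$, which differ from $g$ and $p$ by $O(\mu r^2)$ on $\mathcal B$. With $d=\hat p^+-\hat p$, they satisfy, for $\theta\in\mathcal B$ and fixed $y\in\mathcal V$,
$$\mathbb E_k\hat g^+-\hat g\le-c\mu|z|^4+C\mu^3r^8, \tag{A11}$$
$$\langle y,d\rangle=\mu\langle\Psi_yz,wx'\rangle+O\big(\mu(|z|^2+\mu)(r+|w|)^6\big), \tag{A12}$$
$$\mathbb E_kd=\mu^2\Phi(\theta,x)+O(\mu^3r^6). \tag{A13}$$
Here $\Phi$ is a polynomial of degree at most four in $x$, with $C^2$ coefficients. On $\mathcal M$ it does not depend on $x$. It there equals $-\frac{\sigma^2}2\mathcal Cp+O(|p|^2)$ for the trapezoidal algorithm, and $b+O(|p|)$ for the ordinary one.

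*Proof:* Given $f$, let $H_1$ be the corrector, for $F$, of the quadratic form $-\langle Df,zxx'\rangle$. Let $H_2$ be that of the expected second-order term in (A1) at $\Delta=wx'$, including the additional term in the ordinary case. Multiply $f,H_1,H_2$ by a nonnegative cutoff equal to one near $\mathcal B$, and set
$$\hat f=f+\mu x'H_1x+\mu^2x'H_2x.$$
From $\mathcal B$ the projection acts only when $|\Delta|\ge c$, so (A1) also holds for $\theta^+$. Using (A3) and $q=1-\nu\mu|x|^2+O(\mu^2|x|^4)$, we obtain
$$\mathbb E_k\hat f^+-\hat f=-\mu\langle Df,\mathcal Rz\rangle+\mu^2\Phi_f+O(\mu^3r^6),$$
$$\Phi_f=\tfrac{\sigma^2}2\operatorname{Tr}(\mathcal RD^2f)+\nu|x|^2\langle Df,ex'\rangle+\tfrac12\langle ex',D^2f(ex')\rangle+\mathbb E_k\big[x^{+\prime}(X_{\varepsilon x'}H_1)x^+\big].$$
For the ordinary algorithm, $\Phi_f$ has the extra term $-\langle\nabla f,[0,h(\theta)]\rangle$, where $h(\theta)$ is smooth and $h(\theta_*)=h$.

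Take $f=g$. For small $\mathcal B$ we have $\langle Dg,\mathcal Rz\rangle\ge c|z|^4$ and $|\Phi_g|\le C|z|^2r^4$. Young's inequality gives (A11).

Take $f=f_y$. The term of order $\mu$ vanishes. Also $H_1=O(|z|^2)$ and $\nabla H_1=O(|z|)$, so the last three terms displayed in $\Phi_f$ vanish on $\mathcal M$. With (A10) this gives (A13). Expansion of $\hat f_y$ to first order gives (A12). □

**Proof of Theorem 1.2:** *Moments.* By (A7), every steady state has $\mathbb EZ\le C\mu^{-1}e^{\rho^2/\mu\sigma^2}$. Taking $\rho$ small gives $\mathbb P(\theta\notin\mathcal B)\le e^{-c/\mu}$. Jensen's inequality gives $\mathbb E(1+\mu|x|^2)^j\le C_j$ for each $j$.

In the contracting norm, for some $\lambda<1$,
$$\|x^+\|\le\lambda\|x\|+C|w|+C|x|1_{\{\theta\notin\mathcal B\}}.$$
Stationarity now gives $\mathbb Er^j\le C_j$. The event $\theta\notin\mathcal B$ therefore contributes only exponentially small terms below, and we omit them.

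Taking expectations in (A11) gives $\mathbb E|z|^4\le C\mu^2$. By Hölder's inequality, $s=(|z|+\mu)r^6$ has $\mathbb Es^3\le C\mu^{3/2}$. For small $\mathcal B$, Lemma A.5 gives
$$\langle\hat p,\mathbb E_kd\rangle\le\mu^2(-c|\hat p|^2+C|\hat p|s),\qquad \mathbb E_k|d|^j\le C(\mu s)^j\quad(j=2,3).$$
Expanding $\mathbb E|\hat p+d|^3=\mathbb E|\hat p|^3$ yields
$$c\,\mathbb E|\hat p|^3\le C\,\mathbb E\big(|\hat p|^2s+|\hat p|s^2+s^3\big).$$
Since $|\tilde\theta|\le C(|p|+|z|)$, the variable $\eta=\tilde\theta/\sqrt\mu$ has bounded third moment. This justifies the passages to the limit below, and reduces the covariance assertion to weak convergence.

*The state.* Take a subsequential weak limit of $(x,\eta)$. It is invariant under $(x,\eta)\mapsto(F(\theta_*)x+w,\eta)$. By iteration, $x$ is $N(0,R(\theta_*))$ and independent of $\eta$. Let $\varphi$ be the characteristic function of the limiting $\eta$, and put $\psi(y)=\varphi(y)e^{\sigma^2|y|^2/4}$. We show that $\psi\equiv1$.

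*Excited directions.* On $\mathcal B$,
$$\eta^+-\eta=\sqrt\mu\,w\phi'-\mu\eta\phi\phi'+O\big(\mu^{3/2}(r+|w|)^4\big).$$
Divide the stationarity identity for $e^{i\langle y,\eta\rangle}$ by $\mu$ and pass to the limit. With $\Sigma=L_*R(\theta_*)L_*'$,
$$\langle\nabla\varphi,y\Sigma\rangle+\tfrac{\sigma^2}2\langle y,y\Sigma\rangle\varphi=0.$$
Thus $\psi$ is constant along $\dot y=-y\Sigma$, and $\psi(y)=\psi(y^{\mathcal V})$. So the component of $\eta$ in $\mathcal V^\perp$ is $N(0,\frac{\sigma^2}2I)$ and independent of $(x,\eta^{\mathcal V})$. In particular the limit $\zeta=\eta L_*$ of $z/\sqrt\mu$ has covariance operator $\frac{\sigma^2}2J(\theta_*)$.

*Unexcited directions.* For $y\in\mathcal V$, divide the stationarity identity for $\exp(i\langle y,\hat p\rangle/\sqrt\mu)$ by $\mu^2$ and expand in $d$. The cubic remainder is $O(\mu)$.

For the linear term, $\Phi(\theta_*,x)=0$, so $\Phi/\sqrt\mu$ may be replaced by $\partial_\theta\Phi(\theta_*,x)\eta$. The component of $\eta$ in $\mathcal V^\perp$ drops out, being centred and independent of the other variables. On $\mathcal V$ the derivative is $-\frac{\sigma^2}2\mathcal C$. The linear term therefore tends to $-\frac{\sigma^2}2\langle\nabla\varphi,\mathcal Cy\rangle$.

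In the quadratic term, the remainder in (A12) is negligible because $\mathbb E|z|^4r^{12}\le C\,\mathbb E|z|^3r^{12}=o(\mu)$. By (A10), this term tends to
$$-\tfrac{\sigma^2}2\,\mathbb E\langle\Psi_y\zeta,\mathcal R\Psi_y\zeta\rangle\,\varphi(y)=-\tfrac{\sigma^4}4\langle y,\mathcal Cy\rangle\,\varphi(y).$$
Hence $\psi$ is constant along $\dot y=-\mathcal Cy$. Since $\mathcal C>0$, we conclude that $\psi\equiv\psi(0)=1$. □

**Proof of Theorem 2.1:** Start with $|\tilde\theta_0|\le M$ and $|x_0|\le\ell$. Let $N=\lceil tM/(v\mu^2)\rceil$ with $t\in\{\frac12,4\}$, and put $\bar\tau=\min(\tau,N)$.

For $k\le\tau$, contraction gives $|x_k|\le C(\lambda^k\ell+\sum_{j\le k}\lambda^{k-j}|w_j|)$. Hence $\mathbb E\sum_{k<\bar\tau}r_k^j\le C_jN$ and $\mathbb Er_{\bar\tau}^2\le C\ell^2$. Also, with probability tending to one, $\sum_{k<\bar\tau}r_k^6\le CN$ and every step is $O(\mu\ell^2)$.

Summing (A11), with $g$ cut off as in Lemma A.5, gives
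$$\mathbb Eg(\theta_{\bar\tau})+c\mu\,\mathbb E\sum_{k<\bar\tau}|z_k|^4\le g(\theta_0)+o(1). \tag{A14}$$
By (A12), (A14) and the Cauchy–Schwarz inequality, the martingale part of $\hat p$ at time $\bar\tau$ has variance $O(\mu^{1/2})$. By (A13), $\mathbb E_kd=\mu^2\{b+O(Mr^4+\mu r^6)\}$. Thus, with probability tending to one uniformly in the initial state,
$$p(\theta_{\bar\tau})-p(\theta_0)=\mu^2\bar\tau\,b+O(M^2). \tag{A15}$$

Take $t=4$. The left side of (A15) has length at most $2M+O(M^2)$, so $\mathbb P(\tau<N)\to1$ if $M_0$ is small. By (A9), $\mathbb E(\tau-\bar\tau)=o(N)$.

Suppose further that $\theta_0\to\theta_*$. Then (A14) gives $z(\theta_{\bar\tau})\to0$ in probability. Since $\tilde\theta=p+O(|z|+|\tilde\theta|^2)$, with probability tending to one,
$$|\tilde\theta_{\bar\tau}|=\mu^2v\bar\tau+O(M^2). \tag{A16}$$
For $t=4$ the left side tends to $M$, which proves (2.1).

Finally, suppose that $\mathbb E|\tilde\theta|^2\to0$ along a sequence of steady states. By (A6), the increment of $\log Z_1$ is bounded above by an integrable variable. Stationarity and truncation show that its mean is nonnegative, so $\mathbb Eq|x|^2\le C$. Hence $|x_0|\le\ell$ with probability tending to one, and (A16) applies to the stationary process. With $t=\frac12$ it gives $\bar\tau=N$ and $|\tilde\theta_N|\ge M/4$, with probability tending to one. This contradicts stationarity. □

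### The LQ design

**Proof of Lemma 1.1:** Notation is local to this proof. Let $Q_x,Q_u$ be the weights and $P$ the Riccati solution. Put $F=A+BK$, $S=Q_u+B'PB$ and $\Gamma=I+K'K$. Then
$$Q_uK+B'PF=0,\qquad P=Q_x+K'Q_uK+F'PF.$$
In particular $F=(I+BQ_u^{-1}B'P)^{-1}A$. Differentiating the two identities along $[\Delta,\Delta K']$ gives
$$-SK_\Delta=K\Delta'PF+\sum_{j\ge0}B'F'^j\big(\Gamma\Delta'PF^{j+2}+P\Delta\Gamma F^j\big). \tag{A17}$$

Let $m<n$, let $A$ be nonsingular, and let $B$ have full column rank. Suppose that $\Delta\mapsto WK_\Delta$ is self-adjoint for some $W\ne0$. Choose $u\ne0$ with $W'u=0$. Every matrix $uy'$ is orthogonal to the range of this operator, and so lies in its kernel.

Take a nonzero row $g'$ of $WS^{-1}$, and set $b=Bg\ne0$, $p=Pu\ne0$ and $\kappa=\Gamma^{-1}K'g$. Since $y$ is arbitrary, (A17) yields
$$\kappa p'F+\sum_{j\ge0}F^jbp'F^{j+2}+f(F)=0,\qquad f(F):=\sum_{j\ge0}(p'F^jb)F^j.$$
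Multiply by $F$ on both the left and the right, and subtract. With $d=b-F\kappa$,
$$(\kappa p'+dp'F)F=-f(F)(I-F^2). \tag{A18}$$
Hence $\kappa p'+dp'F$ commutes with $F$, that is,
$$F\kappa\,p'+(Fd-\kappa)\,p'F-d\,p'F^2=0. \tag{A19}$$
If $p',p'F,p'F^2$ were independent, this would give $d=\kappa=b=0$. Two cases remain.

*Case 1: $p'F=\lambda p'$.* The left side of (A18) has rank at most one. The right side is $p'b$ times a nonsingular matrix. Since $n\ge2$, both vanish, so
$$p'b=0,\qquad \big((I-\lambda F)\Gamma^{-1}K'+\lambda B\big)g=0. \tag{A20}$$

*Case 2: $p'$ and $p'F$ are independent, and $p'F^2=tp'F-\delta p'$.* Here $|\delta|<1$. From (A19),
$$\kappa=(F-tI)d,\qquad (F^2-tF+\delta I)d=0,\qquad b=(1-\delta)d.$$
Put $\gamma_j=p'F^jd$. Then $\sum\gamma_js^j=\{\gamma_0+(\gamma_1-t\gamma_0)s\}/(1-ts+\delta s^2)$. Also $(I-tF+\delta F^2)d=(1-\delta)(I-F^2)d$. Applying (A18) to $d$ therefore gives
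$$(1-\delta)\gamma_0d+(2\gamma_1-t\gamma_0)Fd=0.$$
If $b$ and $Fb$ are independent, it follows that $p'F^jb=0$ for every $j$.

For a controllable single-input pair, both cases contradict $p\ne0$. This proves (a).

The gain is analytic on the stabilizable pairs. These form a connected set: move $A$ to $A+BK$ along a line, then scale it to zero. For (b) and (c), one example in each case therefore suffices.

For (b), suppose that $F$ has simple nonzero eigenvalues, at most one of them real. In Case 2, $b$ and $Fb$ then span the invariant plane of a complex pair. The row $p'$ annihilates this plane and all other eigenvectors, which is impossible.

It remains to exclude (A20). Fix $B$ of full column rank and take $A=s(I+BQ_u^{-1}B'Q_x)F_1$ with $s$ small, so that $F=sF_1+O(s^3)$. If $n$ is even, choose $F_1$ with simple nonreal eigenvalues. Case 1 then cannot occur. If $n$ is odd and $\lambda_1$ is the only real eigenvalue of $F_1$, the matrix in (A20) is
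$$s(\lambda_1B-F_1'Q_xBQ_u^{-1})+O(s^2).$$
Start with an $F_1$ whose eigenvalues are simple, with $\lambda_1=0$ and with $\ker F_1'$ not contained in the range of $Q_xB$. The leading matrix is then injective. It remains so after a small multiple of $I$ is added to $F_1$. This proves (b).

For (c), take $A=0$ and $B\ne0$. Then (A17) gives $K_\Delta=-S^{-1}B'P\Delta$, and $h=-\frac n2\sigma^4PBS^{-1}\ne0$. □
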